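# Soaring Without Steering: Existence and Stability of Passive Dynamic Soaring Cycles in the Small-Drag Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic soaring (DS) is usually treated as a control task, in which a bird or glider keeps adjusting its roll or lift to draw energy from wind shear. Eisa and Pokhrel modeled it as a control-affine system whose only input is the roll rate. We ask whether the drift vector field of that system can soar by itself, and we prove that it can when drag and wind are sufficiently small and proportional. For every constant roll angle strictly between $0$ and $90^\circ$, a sufficiently thin logistic shear layer and a sufficiently large wind-to-drag ratio produce exponentially stable, energy-neutral cycles. We also classify, apart from borderline parameter values, the cycles with one turn per climb whose airspeed is bounded and whose horizontal airspeed is bounded away from zero. They exist precisely when the roll is below $\arctan\sqrt2$, the layer is thinner than a critical value (possibly infinite), and the wind exceeds a threshold given by quadratures. There are then exactly two. One is unstable. The other makes net progress upwind and is stable for an interval of layer thicknesses. As the roll tends to $\arctan\sqrt2$, the stable range of dimensionless thickness tends to $(3/(4\sqrt{43}),\,3/16)$. The proofs do not give a numerical bound on the admissible drag.

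## 1. Introduction

### 1.1. Soaring flight and its control

An albatross can balance its drag by climbing into the wind, turning, descending with the wind, and turning again. This explanation goes back to Rayleigh [1]. Later work has mostly asked how the maneuver should be steered. Bousquet, Triantafyllou and Slotine [2] computed minimum-wind controls in a logistic shear layer and derived an asymptotic formula for thin layers. Eisa and Pokhrel [3] fixed the lift coefficient, studied local controllability by rolling alone, and simulated a cycle under extremum seeking control (ESC). Martini, Kunwar and Eisa [4] fixed the roll instead and adapted the lift during the climb. Chen et al. [5] obtained DS from local feedback by reinforcement learning. The stability of controlled periodic orbits has been examined computationally in [6, 7]. In all of these studies, at least one control varies during the flight.

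### 1.2. Motivation: dynamic soaring as a property of the drift vector field

The system of [3] has the form $\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf b u$, where $u$ is the roll rate. Its drift $\mathbf f$ matters for two reasons. First, the reference trajectory in the controllability analysis of [3] is an integral curve of $\mathbf f$. Second, the ESC objective $J$ in [3] does not depend on the roll angle, so $[J\mathbf b,\mathbf b]=0$. The Lie bracket approximation [8] of the closed loop is therefore just $\dot{\mathbf x}=\mathbf f(\mathbf x)$.

This raises a question: *can an integral curve of $\mathbf f$ stay aloft forever, and can it attract its neighbors?* We call such flight *passive*, by analogy with McGeer's passive walking [9].

### 1.3. Contribution and organization of this paper

We answer both parts affirmatively for small drag and proportionally small wind. To our knowledge, stable DS with constant roll and constant lift coefficient has not been proved before.

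Several ingredients are classical. The vertical oscillation of a drag-free glider, the phugoid, was integrated by Lanchester [10]. Our perturbation argument is of the subharmonic Melnikov type used in [11]. As we recall it, the thesis of Hendriks [12], which we could not consult, treats circling flight in weak shear perturbatively and singles out a bank near $55^\circ$. We claim no novelty for that angle.

Section 2 fixes the model. Section 3 proves that the heading change per phugoid is strictly monotone in the amplitude, and reduces existence and stability to quadratures. Section 4 contains the main results (Theorems 4.1–4.3) and relates them to ESC. The appendices evaluate two limits.

## 2. Problem Formulation of Passive Dynamic Soaring

### 2.1. Wind shear and flight dynamics model

We use the model of [2, 3]. The wind blows toward negative $y$ with speed $W(z)=W_0/(1+e^{-z/\delta})$, and $\dot W=W'(z)\dot z$. The airspeed $V$, flight path angle $\gamma$, heading $\psi$ and roll $\phi$ satisfy

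$$
\begin{aligned}
&\dot x=V\cos\gamma\cos\psi,\qquad \dot y=V\cos\gamma\sin\psi-W,\qquad \dot z=V\sin\gamma,\\
&m\dot V=-D-mg\sin\gamma+m\dot W\cos\gamma\sin\psi,\\
&mV\dot\gamma=L\cos\phi-mg\cos\gamma-m\dot W\sin\gamma\sin\psi,\\
&mV\dot\psi\cos\gamma=L\sin\phi+m\dot W\cos\psi,\qquad \dot\phi=u .
\end{aligned}\tag{2.1}
$$

Here $L=\frac12\rho SC_LV^2$ and $D=\frac12\rho SC_DV^2$, with constant $C_L,C_D>0$.

### 2.2. The uncontrolled problem

Set $u=0$. If $\cos\phi\le0$, then $\ddot z<0$ whenever $\dot z=0$, so periodic flight is impossible. Reflection in $x$ reverses the sign of $\phi$. We leave $\phi=0$ aside and assume $0<\phi<\pi/2$.

Measure speed, time and length in units of $V_0$, $V_0/g$ and $V_0^2/g$, where $V_0^2=2mg/(\rho SC_L\cos\phi)$. From now on $W_0$ and $\delta$ are expressed in these units. Put

$$
k=\tan\phi,\qquad \varepsilon=\frac{C_D}{C_L\cos\phi},\qquad W_0=\varepsilon w,\qquad \kappa(z)=\frac1{4\delta}\operatorname{sech}^2\frac z{2\delta}.
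$$

With $h=V\cos\gamma>0$ and $v=V\sin\gamma$, system (2.1) reduces to

$$
\begin{aligned}
\dot z&=v, &\dot h&=-Vv-\varepsilon Vh+\varepsilon w\kappa(z)v\sin\psi,\\
\dot v&=Vh-1-\varepsilon Vv,\qquad &\dot\psi&=\big(kV^2+\varepsilon w\kappa(z)v\cos\psi\big)/h .
\end{aligned}\tag{2.2}
$$

We always fix $(\phi,\delta,w)$ first and then take $\varepsilon>0$ small.

**Definition 1 (passive cycles).**

- **D1.1.** An *$n$-turn cycle*, $n\ge1$, is a solution of (2.2) with $(z,h,v)$ periodic, such that in each period $\psi$ increases by $2\pi n$ and $z$ has exactly one local minimum and one local maximum. Time shifts are identified, and $\psi$ is taken modulo $2\pi$.
- **D1.2.** A cycle is *stable* if its three nontrivial Floquet multipliers lie inside the unit circle, and *unstable* if one lies outside.
- **D1.3.** A cycle is *$\eta$-regular* if $h\ge\eta$ and $V\le1/\eta$ along it.

Every cycle is exactly energy neutral. A stable cycle attracts all nearby solutions of (2.2) exponentially, and it persists under small changes of $\phi$ and the other parameters.

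## 3. Geometric Formulation and Analysis of the Drift

### 3.1. Overview of the phugoid and its invariants

Define

$$
E=z+\frac{V^2}2,\qquad I=h-\frac{V^3}3,\qquad r=V-\frac1h,\qquad r_D=V-\frac h{V^2}.
$$

Let $P=w\kappa(z)vh\sin\psi$ be the scaled power supplied by the wind. Differentiation along (2.2) gives

$$
\dot E=\varepsilon(P-V^3),\qquad \dot I=\varepsilon(r_DV^3-rP).\tag{3.1}
$$

A cycle must balance both equations. The wind has to replace the energy lost to drag, and it also has to restore the oscillation that drag damps.

For $\varepsilon=0$ we have $\dot h=\partial_vI$ and $\dot v=-\partial_hI$. Lanchester's integral $I$ is strictly concave in $(h,v)$, with maximum $2/3$ at $(1,0)$. Each level $I\in(0,2/3)$ is a periodic orbit, on which

$$
h=I+V^3/3,\qquad V\dot V=-v,\qquad V_-\le V\le V_+ .
$$

Here $0<V_-<1<V_+<\sqrt3$ solve $V-V^3/3=I$. The glider has speed $V_+$ at its lowest point and $V_-$ at its highest. In the variable $V$, the descent is the time reverse of the climb. Integrating over one period, set

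$$
T=\oint dt,\quad \ell=\oint V\,dt,\quad G=\oint V^3dt,\quad \bar r=\frac1G\oint r_DV^3dt,\quad \Theta=\oint\frac{V^2}h\,dt .
$$

These are analytic functions of $I$. The heading advances by $k\Theta(I)$ per period.

### 3.2. Resonance and stability analysis of passive cycles

**Lemma 3.1.** *We have $\Theta'<0$ on $(0,2/3)$, with $\Theta\to\infty$ as $I\to0$ and $\Theta\to\sqrt2\pi$ as $I\to2/3$. Hence $k\Theta(I)=2\pi n$ has a solution $I_n$ if and only if $k<\sqrt2\,n$, and the solution is unique.*

*Proof.* On the climb, $h$ decreases and $\frac d{dt}\ln h=-(V^2/h)\sin\gamma$. Thus
$$\Theta=2\int_{\rm climb}\frac{|d\ln h|}{\sin\gamma}.$$
Since $\cos\gamma=I/V+V^2/3$, the angle $\gamma$ rises from $0$ to a maximum $\Gamma$ and returns to $0$, where $\cos^{3/2}\Gamma=3I/2$.

For $\gamma<\Gamma$, define $\beta\in(0,\pi/6)$ by $\cos3\beta=\frac32I\cos^{-3/2}\gamma$. By the triple-angle formula, the two speeds at angle $\gamma$ are $2\sqrt{\cos\gamma}\,\sin(\pi/6\pm\beta)$. The corresponding values $h_1>h_2$ of $h$ are $3I\sin(\pi/6\pm\beta)/\cos3\beta$. Using $\sin(\frac\pi6+\beta)\sin(\frac\pi6-\beta)=\cos3\beta/(4\cos\beta)$, we get

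$$
\frac d{d\beta}\ln\frac{h_1}{h_2}=\frac{2\sqrt3\cos\beta}{\cos3\beta},\qquad h_1h_2=\frac{9I^2}{4\cos\beta\cos3\beta}.\tag{3.2}
$$

Put $p=-\frac43\ln\cos3\beta$ and $q=-\frac43\ln(3I/2)$. Then $\cos^2\gamma=e^{p-q}$ and $dp=4\tan3\beta\,d\beta$. Therefore

$$
\Theta=\sqrt3\int_0^q\frac{\cos\beta}{\sin3\beta}\,\frac{dp}{\sqrt{1-e^{p-q}}}
=\sqrt3\int_0^1\frac{Q_1(qs)\,Q_2(q(1-s))}{\sqrt{s(1-s)}}\,ds,\tag{3.3}
$$

where $Q_1(p)=\sqrt p\,\cos\beta/\sin3\beta$ and $Q_2(p)=\sqrt{p/(1-e^{-p})}$. Both functions are smooth on $[0,\infty)$, with $Q_1(0)=\sqrt{2/3}$ and $Q_2(0)=1$. Moreover $Q_2'>0$ and $Q_2\to\infty$.

The inequality $-\ln c\le(1-c^2)/(2c)$ for $0<c\le1$ gives $p\le\frac23\sin^23\beta/\cos3\beta$. Hence

$$
\frac{d\ln Q_1}{d\beta}=\frac{2\tan3\beta}p-3\cot3\beta-\tan\beta\ \ge\ 3\tan\frac{3\beta}2-\tan\beta>0 .
$$

Now (3.3) gives $d\Theta/dq>0$ and both limits. ∎

**Lemma 3.2.** *On each orbit with $0<I<2/3$, we have $dr/dV>0$ and $\bar r>0$. There is a unique $V_*\in(V_-,V_+)$ with $r(V_*)=\bar r$.*

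*Proof.* On the orbit, $dr/dV=1+V^2/h^2$, and $r_D=2V/3-I/V^2$ is also strictly increasing. At $V_\pm$ we have $h=V$, so $r=r_D$ there. Since $\bar r$ is a weighted mean of $r_D$, it lies strictly between $r(V_-)$ and $r(V_+)$.

Integrating $\dot v=Vh-1$ gives $\oint Vh\,dt=T$. Hence $\oint V^2dt>T$, and $\oint V^4dt>T$ by Cauchy–Schwarz. Thus $G\bar r=\oint(V^4-Vh)\,dt>0$. ∎

Now fix a resonant level $I=I_n$. Parametrize the climb by $Y=V^2/2\in[Y_-,Y_+]$, so that $z=E-Y$. Let $\chi\in[0,\pi n]$ be the heading gained since the lowest point. For a function $M(Y)$, define

$$
\mathcal C(E)=\int_{Y_-}^{Y_+}\kappa(E-Y)\,h\sin\chi\,dY,\qquad
\langle M\rangle_E=\frac1{\mathcal C(E)}\int_{Y_-}^{Y_+}M\,\kappa(E-Y)\,h\sin\chi\,dY,
$$

the latter where $\mathcal C(E)\neq0$. Set

$$
R(E)=\langle r\rangle_E,\qquad \Lambda(E)=\frac{3\ell}G+\langle h^{-2}\rangle_E-\frac{R'(E)}{\bar r}.\tag{3.4}
$$

With $\theta$ denoting the heading at the lowest point, the *balance equations* are

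$$
2w\,\mathcal C(E)\cos\theta=G,\qquad R(E)=\bar r.\tag{3.5}
$$

**Theorem 3.3.** *Fix $\phi,\delta,w$ and $n$.*

*(a) Suppose that $I_n$ exists and that $(E_*,\theta_*)$ solves (3.5), with $R'(E_*)>0$ and $\sin\theta_*\ne0$. For small $\varepsilon$, there is exactly one $n$-turn cycle whose lowest point lies in a fixed small neighborhood of $(I_n,E_*,\theta_*)$, and its distance from that point is $O(\varepsilon)$. The cycle is unstable if $\tan\theta_*<0$. If $\tan\theta_*>0$, it is stable when $\Lambda(E_*)>0$ and unstable when $\Lambda(E_*)<0$.*

*(b) Conversely, fix $\eta>0$ and suppose that $\eta$-regular $n$-turn cycles exist for a sequence $\varepsilon_j\to0$. Then $I_n$ exists, and a subsequence of their lowest points converges to some $(I_n,E,\theta)$ satisfying (3.5).*

*Proof.* **Step 1: the return map.** The section $\Sigma=\{v=0,\ 1<h<\sqrt3\}$ is transverse to the flow, because $\dot v=h^2-1>0$ there. It has coordinates $(I,E,\theta)$. On compact subsets and for small $\varepsilon$, the return map $\Pi$ is analytic in these coordinates and in $\varepsilon$. It has the form

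$$
I^+=I+\varepsilon F_1+O(\varepsilon^2),\quad E^+=E+\varepsilon F_2+O(\varepsilon^2),\quad \theta^+=\theta+k\Theta(I)+O(\varepsilon),
$$

where $F_1,F_2$ come from integrating (3.1) along the unperturbed orbit. The $n$-turn cycles through $\Sigma$ are the zeros of

$$
\Phi_\varepsilon=\big((I^+-I)/\varepsilon,\ (E^+-E)/\varepsilon,\ \theta^+-\theta-2\pi n\big).
$$

This map extends analytically to $\Phi_0=(F_1,F_2,k\Theta-2\pi n)$.

At $I=I_n$, the unperturbed orbit passes each altitude with heading $\theta+\chi$ on the climb and $\theta-\chi$, modulo $2\pi$, on the descent. Consequently

$$
\oint MP\,dt=2w\,\mathcal C(E)\cos\theta\,\langle M\rangle_E.\tag{3.6}
$$

Thus $F_2=2w\mathcal C\cos\theta-G$ and $F_1=G\bar r-2w\mathcal CR\cos\theta$. The zeros of $\Phi_0$ are exactly the points with $I=I_n$ that satisfy (3.5).

**Step 2: existence.** At such a zero,

$$
\begin{aligned}
\partial_EF_1&=-G\bar r\,\mathcal C'/\mathcal C-GR', &\partial_\theta F_1&=G\bar r\tan\theta,\\
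\partial_EF_2&=G\,\mathcal C'/\mathcal C, &\partial_\theta F_2&=-G\tan\theta .
\end{aligned}
$$

Put $\tau=k\Theta'(I_n)$, which is negative by Lemma 3.1. The Jacobian determinant of $\Phi_0$ is $\tau G^2R'\tan\theta_*\ne0$, so the implicit function theorem applies. The two zeros of $v$ in an unperturbed period are simple. The continued orbit therefore has one minimum and one maximum of altitude, as D1.1 requires.

**Step 3: multipliers.** The first two rows of $\Pi'-\mathrm{Id}$ are $\varepsilon\nabla F_i+O(\varepsilon^2)$, and the third is $(\tau,0,0)+O(\varepsilon)$. With $\nu=-\tau G\bar r\tan\theta_*$, its characteristic polynomial is

$$
\lambda^3+O(\varepsilon)\lambda^2+\big(\varepsilon\nu+O(\varepsilon^2)\big)\lambda+\varepsilon^2\nu\,GR'/\bar r+O(\varepsilon^3).
$$

Rescaling $\lambda$ by $\varepsilon$, and separately by $\sqrt\varepsilon$, gives simple limiting roots. The multipliers are therefore

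$$
\mu_0=1-\varepsilon GR'/\bar r+O(\varepsilon^2),\qquad \mu_\pm=1\pm\sqrt{-\varepsilon\nu}+O(\varepsilon).
$$

In particular $0<\mu_0<1$. If $\tan\theta_*<0$, then $\nu<0$ and $\mu_+>1$.

If $\tan\theta_*>0$, then $\mu_\pm$ are nonreal conjugates, and we find their modulus from Liouville's formula. The divergence of (2.2) in $(z,h,v,\psi)$ is $-\varepsilon(3V+P/h^2)$. By (3.5) and (3.6),

$$
\ln\big(\mu_0|\mu_+|^2\big)=-\varepsilon\big(3\ell+G\langle h^{-2}\rangle_{E_*}\big)+O(\varepsilon^2).
$$

Hence $\ln|\mu_+|^2=-\varepsilon G\Lambda(E_*)+O(\varepsilon^2)$. This proves (a).

**Step 4: the converse.** At a lowest point, $v=0$ and $\dot v=V^2-1\ge0$. Pass to a subsequence along which the speed there tends to some $V_b\ge1$. Since $\kappa$ is bounded, $(h,v)$ converges on bounded time intervals to the unperturbed solution starting at $(V_b,0)$.

Suppose $V_b\ge\sqrt3$. That solution has $I\le0$, so $V-h=V-V^3/3-I>0$ for $0<V<V_b$. It therefore keeps climbing until $h<\eta$, contradicting regularity.

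Suppose $V_b=1$. Then $(h,v)\to(1,0)$ and $\dot\psi\to k$ on bounded intervals. Regularity gives $\dot\psi>0$ on the whole cycle for small $\varepsilon_j$, so the periods tend to $2\pi n/k$. But then $\dot E=\varepsilon_j(-1+o(1))$ throughout a period, which is impossible.

Thus $1<V_b<\sqrt3$. Each crossing of $\Sigma$ is a local minimum of $z$, so the period is the first return time, and it stays bounded. If $|E|\to\infty$ along a subsequence, then $P\to0$ uniformly and again $\dot E<0$. The lowest points therefore stay in a compact subset of $\Sigma$. Any limit point is a zero of $\Phi_0$. ∎

## 4. Dynamic Soaring as a Passive Limit Cycle

### 4.1. Results

Put $\phi_c=\arctan\sqrt2\approx54.7^\circ$. By Lemma 3.1, the single-turn resonance $I_1$ exists exactly when $\phi<\phi_c$.

**Theorem 4.1 (single-turn cycles).** *For each $\phi<\phi_c$ there is $\delta_c(\phi)\in(0,\infty]$ such that, for $n=1$, the equation $R(E)=\bar r$ has a root exactly when $\delta<\delta_c$. The root $E_*$ is unique. Set $w_c=G/(2\mathcal C(E_*))>0$.*

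*Fix $\phi\in(0,\pi/2)$, $\delta>0$, $w>0$ and any sufficiently small $\eta>0$. The following hold for all sufficiently small $\varepsilon$.*

1. *If $\phi\ge\phi_c$, or $\delta\ge\delta_c$, or $w<w_c$, there is no $\eta$-regular single-turn cycle.*
2. *If $\phi<\phi_c$, $\delta<\delta_c$ and $w>w_c$, there are exactly two. Their headings at the lowest point are $\theta_\pm+O(\varepsilon)$, where $\theta_\pm=\pm\arccos(w_c/w)$. The minus cycle is unstable. The plus cycle is stable if $\Lambda(E_*)>0$ and unstable if $\Lambda(E_*)<0$.*
3. *In case 2, the ground displacements per period are $d\,(\cos\theta_\pm,\sin\theta_\pm)+O(\varepsilon)$, with $d=d(\phi)>0$. In particular, the plus cycle advances upwind.*

*Finally, for every $\phi<\phi_c$ there is $\delta_s<\delta_c$ such that $\Lambda(E_*)>0$ whenever $\delta_s<\delta<\delta_c$.*

*Proof.* **The root.** For $n=1$ we have $\sin\chi>0$ inside the climb. Thus $\mathcal C>0$, and $\langle\cdot\rangle_E$ is a probability average. Since $\kappa'/\kappa=-\delta^{-1}\tanh(z/2\delta)$,

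$$
R'(E)=\frac1\delta\operatorname{Cov}_E\Big(r,\ \tanh\frac{Y-E}{2\delta}\Big).\tag{4.1}
$$

Both arguments increase strictly with $Y$, so $R'>0$. By the same reasoning, the function

$$
\varrho(s)=\frac{\int re^{sY}h\sin\chi\,dY}{\int e^{sY}h\sin\chi\,dY}
$$

increases strictly from $r(V_-)$ to $r(V_+)$ as $s$ runs over $\mathbb R$. By Lemma 3.2, there is a unique $s_*$ with $\varrho(s_*)=\bar r$. The exponential tails of $\kappa$ give $R(\pm\infty)=\varrho(\pm1/\delta)$. So $R=\bar r$ has a root, necessarily unique, exactly when

$$
\delta<\delta_c:=1/|s_*|,
$$

where $1/0=\infty$.

**Parts 1 and 2.** In case 1, either $I_1$ does not exist or (3.5) has no solution, and Theorem 3.3(b) applies. In case 2, the solutions of (3.5) are $(E_*,\theta_\pm)$. Theorem 3.3(a) gives two cycles with the stated stability. They are $\eta$-regular if $\eta<\min(V_-,1/V_+)$. A third cycle along a sequence $\varepsilon_j\to0$ would, by Theorem 3.3(b), contradict local uniqueness.

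**Part 3.** Since $W=O(\varepsilon)$, the displacement of $x+iy$ equals, up to $O(\varepsilon)$, the unperturbed integral $\oint he^{i\psi}dt=d\,e^{i\theta}$. Using $dt=h\,d\chi/(kV^2)$, we find

$$
d=\frac2k\int_0^\pi\cos^2\gamma\,\cos\chi\,d\chi .
$$

Let $\chi_1$ and $\pi-\chi_2$ be the first and second values of $\chi$ at which the climb angle equals $\gamma\in(0,\Gamma)$. Integration by parts gives

$$
d=\frac2k\int_0^\Gamma(\sin\chi_1-\sin\chi_2)\sin2\gamma\,d\gamma .
$$

In the notation of Lemma 3.1, with $\beta_0$ the value of $\beta$ at $\gamma=0$,

$$
\chi_1-\chi_2=k\int_\beta^{\beta_0}\frac{d\ln(h_1h_2)}{\sin\gamma}.
$$

This is positive, because $h_1h_2$ increases with $\beta$ by (3.2). Since also $\chi_1+\chi_2<\pi$, we get $\sin\chi_1>\sin\chi_2$ and $d>0$. The upwind direction is $+y$, and $\sin\theta_+>0$.

**The stable interval.** By (3.4), it suffices to show that $R'(E_*)\to0$ as $\delta\uparrow\delta_c$. If $\delta_c=\infty$, this follows from the factor $1/\delta$ in (4.1). If $\delta_c<\infty$, then $|E_*|\to\infty$, because a finite limit point would be a root for $\delta=\delta_c$. The oscillation of $\tanh((Y-E_*)/2\delta)$ over $[Y_-,Y_+]$ then tends to zero, and so does (4.1). ∎

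Near the critical roll angle the thresholds are explicit. Write $I_1=2/3-A^2$ with $A>0$. By Lemma 3.1, $A\to0$ as $\phi\uparrow\phi_c$.

**Theorem 4.2 (explicit stability window).** *As $\phi\uparrow\phi_c$, we have $\delta_c\to3/16$. For each fixed $\delta<3/16$,*

$$
A\,w_c\to\frac{4\sqrt2\,\delta}{1-(16\delta/3)^2},\qquad \Lambda(E_*)\to\frac{172}{27}-\frac1{12\delta^2}.
$$

*Consequently, fix $\delta$, take $\phi<\phi_c$ close enough to $\phi_c$, then $w>w_c$, and then $\varepsilon$ small. The plus cycle is stable if*

$$
\frac3{4\sqrt{43}}<\delta<\frac3{16},\tag{4.2}
$$

*and it is unstable if $\delta<3/(4\sqrt{43})$.*

*Proof.* Put $\zeta=\tanh((E-\frac12)/2\delta)\in(-1,1)$. Appendix A shows that, for fixed $\delta$ and uniformly in $E\in\mathbb R$,

$$
\begin{aligned}
\bar r&=3A^2+O(A^3), & R&=\Big(\frac13+\frac\zeta{2\delta}\Big)A^2+O(A^3),\\
R'&=\frac{1-\zeta^2}{4\delta^2}A^2+O(A^3),\qquad & \mathcal C&=\frac{\pi A(1-\zeta^2)}{8\delta}\,(1+O(A)).
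\end{aligned}\tag{4.3}
$$

The equation $R=\bar r$ thus reads $\zeta=16\delta/3+O(A)$. For small $A$ it has a solution if $\delta<3/16$ and none if $\delta>3/16$. Also $G,\ell\to\sqrt2\pi$ and $h\to1$. This gives the limit of $Aw_c$, and

$$
\Lambda(E_*)\to3+1-\frac{1-(16\delta/3)^2}{12\delta^2}=\frac{172}{27}-\frac1{12\delta^2}.
$$

The last expression is positive exactly when $\delta^2>9/688$. ∎

The restriction $\phi<\phi_c$ disappears if several turns per cycle are allowed.

**Theorem 4.3 (every roll angle).** *For every $\phi\in(0,\pi/2)$ and every $N\ge1$ there are $\delta_0,w_0>0$ with the following property. If $\delta<\delta_0$ and $w>w_0$, then (2.2) has at least $N$ distinct stable cycles for all sufficiently small $\varepsilon$.*

*Proof.* Fix $n$ with $k<\sqrt2\,n$. Let $Y_*,h_*,\chi_*$ be the values of $Y,h,\chi$ at the speed $V_*$ of Lemma 3.2, and suppose $\sin\chi_*\neq0$.

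As $\delta\to0$, the kernel $\kappa$ is an approximate identity, and $\kappa,\kappa'$ tend to zero uniformly away from the origin. The functions convolved with it in $\mathcal C$, $R$ and $\Lambda$ are bounded, and they are smooth near $Y_*$. Hence $\mathcal C\to h\sin\chi$, $R\to r$ and $\langle h^{-2}\rangle_E\to h^{-2}$ in $C^1$ near $E=Y_*$. For small $\delta$ there is therefore a root $E_*\to Y_*$ of $R=\bar r$ with $R'(E_*)>0$, and

$$
\mathcal C(E_*)\to h_*\sin\chi_*,\qquad
\Lambda(E_*)\to\Lambda_0(I_n):=\frac{3\ell}G+\frac1{h_*^2}-\frac1{\bar r}\Big(\frac1{V_*}+\frac{V_*}{h_*^2}\Big).\tag{4.4}
$$

For such $\delta$ and any $w>G/(h_*|\sin\chi_*|)$, the first equation of (3.5) has a solution with $\tan\theta_*>0$. By Theorem 3.3, it yields a stable $n$-turn cycle provided $\Lambda_0(I_n)>0$.

Appendix B shows that $\Lambda_0(I)>0$ and $\sin\chi_*\ne0$ for all sufficiently small $I>0$. By Lemma 3.1, $I_n\to0$ as $n\to\infty$. Apply the argument to $N$ different large values of $n$. ∎

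**Remark 4.4 (wind requirement).** For $n=1$, (4.4) and Appendix A give $\lim_{\phi\uparrow\phi_c}\lim_{\delta\to0}w_c=\pi/\sqrt2$. In physical units this is the wind speed

$$
\frac\pi2\cdot\frac{3^{3/4}\sqrt2\,C_D}{C_L^{3/2}}\sqrt{\frac{2mg}{\rho S}} .
$$

It coincides with the minimum over airspeed of the formula for *controlled*, nearly level half-turns in [2, Eq. (2)]. In this double limit, however, $\Lambda_0\to-\infty$, so the passive cycle is unstable.

**Remark 4.5 (scale).** The albatross of [3] has $m=9.5$ kg and $S=0.65$ m², in air of density $1.2$ kg/m³ with a layer thickness of $7$ m. At $\phi_c$ the dimensionless thickness is about $0.166\,C_L$. The window (4.2) then corresponds to about $0.69<C_L<1.13$, which contains that bird's best-glide value $C_L\approx0.80$. There $\varepsilon\approx0.04$. We have not proved that this value of $\varepsilon$ is small enough.

### 4.2. Passive soaring and extremum seeking

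We return to the observation of Section 1.2. Consider the roll law

$$
u=\omega^\sigma\big(aJ\cos(\omega t+\mu)+b\sin\omega t\big),\qquad 0\le\sigma<1,\tag{4.5}
$$

with fixed constants $a,b,\mu$. The simulation in [3] uses $\sigma=0$, and the usual Lie bracket scaling [8] is $\sigma=1/2$.

**Proposition 4.6.** *Let $J$ be any $C^1$ function of $(z,V,\gamma,\psi)$. Start (2.1), (4.5) on a passive cycle, with that cycle's roll angle. On every fixed time interval, the solution stays within $O(\omega^{\sigma-1})$ of the passive solution as $\omega\to\infty$.*

*Proof.* While $(z,V,\gamma,\psi)$ stays in a compact neighborhood of the cycle, $J$ and $\dot J$ are bounded independently of $\omega$, because $\dot J$ does not contain $u$. Integrating (4.5) by parts gives $\phi(t)-\phi(0)=O(\omega^{\sigma-1})$. Gronwall's inequality gives the same bound for the other states. For large $\omega$, this bound prevents an exit from the neighborhood. ∎

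At high frequency, ESC therefore flies any prescribed number of nearly energy-neutral cycles from such a start, and it does so equally well with $J$, $-J$ or $0$ as its objective. In that regime, observing DS under ESC does not by itself show that the objective is being optimized. The proposition does not cover the simulation in [3], which uses a moderate frequency.

## 5. Conclusions

For small drag and suitable weak shear, the drift of the roll-controlled DS model has stable soaring cycles at every roll angle strictly between $0$ and $90^\circ$. Three conditions determine such a cycle. Resonance between the phugoid and the turn selects the amplitude. The balance between phugoid damping and pumping selects the altitude. The energy balance selects the orientation relative to the wind. For stable single-turn cycles, that orientation carries the glider upwind.

These results concern local stability in the point-mass model, where holding the roll and lift coefficient constant requires no input. The cycles built in Theorem 4.3 also have very low airspeed at their highest point, whereas those of Theorem 4.2 are nearly level. An explicit range of $\varepsilon$, the case $\phi=0$, and the extension to a rigid glider with locked control surfaces remain open.

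## Appendix A. Small-amplitude expansions

Let $I=2/3-A^2$ and $\xi=V-1$. Then $V-h=A^2-\xi^2-\xi^3/3$. Parametrize the climb by $\alpha\in[0,\pi]$ through $\xi\sqrt{1+\xi/3}=Ac$, where $c=\cos\alpha$. Then

$$
V=1+Ac-\tfrac16A^2c^2+O(A^3),\qquad h=V-A^2\sin^2\alpha,\qquad v=A\sin\alpha\,\sqrt{V+h},
$$

and $|dV|=A\sin\alpha\,(1-\frac13Ac+O(A^2))\,d\alpha$. It follows that

$$
\begin{aligned}
dt&=V|dV|/v=2^{-1/2}\big(1+\tfrac16Ac+O(A^2)\big)\,d\alpha,\\
r&=2Ac-A^2\big(1+\tfrac13c^2\big)+O(A^3),\\
r_D&=2Ac+A^2\big(1-\tfrac73c^2\big)+O(A^3).
\end{aligned}
$$

The weight $V^3dt$ is proportional to $(1+\frac{19}6Ac+O(A^2))\,d\alpha$. Hence

$$
\bar r=\big(\tfrac{19}6+1-\tfrac76\big)A^2+O(A^3)=3A^2+O(A^3).
$$

In particular, $V_*$ corresponds to $\alpha=\pi/2+O(A)$.

For $n=1$, we have $d\chi=kV^2dt/h=2^{-1/2}k\,(1+\frac76Ac+O(A^2))\,d\alpha$, with total $\pi$. So $k=\sqrt2+O(A^2)$ and $\chi=\alpha+\frac76A\sin\alpha+O(A^2)$.

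Next, $Y=\frac12+Ac+O(A^2)$, and $\kappa'/\kappa$ is bounded together with its derivative. Uniformly in $E$, therefore,

$$
\kappa(E-Y)=\frac{1-\zeta^2}{4\delta}\Big(1+\frac\zeta\delta Ac+O(A^2)\Big).
$$

Multiplying the expansions gives

$$
\kappa(E-Y)\,h\sin\chi\,|dY|=\frac{(1-\zeta^2)A}{4\delta}\Big[\sin^2\alpha\,\Big(1+\Big(\frac{17}6+\frac\zeta\delta\Big)Ac\Big)+O(A^2)\Big]d\alpha .
$$

This yields the formula for $\mathcal C$ in (4.3). Under the weight $\sin^2\alpha$, the means of $c$ and $c^2$ are $0$ and $1/4$. Thus

$$
R=\Big[\frac12\Big(\frac{17}6+\frac\zeta\delta\Big)-\frac{13}{12}\Big]A^2+O(A^3)=\Big(\frac13+\frac\zeta{2\delta}\Big)A^2+O(A^3).
$$

Finally, $\tanh\frac{Y-E}{2\delta}=-\zeta+\frac{1-\zeta^2}{2\delta}Ac+O(A^2)$. Substituting this in (4.1) gives the formula for $R'$.

## Appendix B. The large-amplitude limit

**Positivity of $\Lambda_0$.** Factor $V-h=\frac13(V-V_-)(V_+-V)(V+V_-+V_+)$ and substitute $V=V_-+(V_+-V_-)\sin^2s$. Then

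$$
|dt|=\frac{2\sqrt3\,V\,ds}{\sqrt{(V+V_-+V_+)(V+h)}}\le2\sqrt{3V}\,ds .
$$

Dominated convergence therefore applies as $I\to0$. In the limit, $h=V^3/3$ and $|dt|=dV/\sqrt{1-V^4/9}$ on $(0,\sqrt3)$. This gives

$$
\ell\to\frac{3\pi}2,\qquad G\to9,\qquad T\to2\sqrt3\int_0^1\frac{ds}{\sqrt{1-s^4}}.
$$

The last integral is the lemniscate integral $1.3110\ldots$. From $V^4=3Vh-3IV$ and $\oint Vh\,dt=T$, we get $G\bar r=2T-3I\ell$. Hence $\bar r\to\bar r_0=1.009\ldots$.

The limiting function $r=V-3/V^3$ is increasing, with $r(1.6)<1$ and $r(\sqrt3)>1.15$. So $V_*$ tends to some $U\in(1.6,\sqrt3)$. Since $\bar r_0>1$,

$$
\lim_{I\to0}\Lambda_0>\frac\pi2-\frac1U-\frac9{U^5}>\frac\pi2-1.49>0 .
$$

**Nonvanishing of $\sin\chi_*$.** Write $\chi_*=kX(I)$, where

$$
X(I)=\int_{V_*}^{V_+}\frac{V^3\,dV}{h\sqrt{V^2-h^2}}.
$$

As $I\to0$, the same substitution gives $X\to X_0=\frac32\operatorname{arcosh}(3/U^2)\in(0,0.9)$. If $kX_0\notin\pi\mathbb Z$, we are done. This covers every $\phi\le74^\circ$.

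For the remaining angles it suffices to show that $X(I)\ne X_0$ for small $I$. The function $X$ is analytic on $(0,2/3)$, since it is the integral of $V^2/h$ along an analytic flow up to the transverse crossing $V=V_*(I)$. It is not constant, because Appendix A gives $X\to\pi/(2\sqrt2)>1$ as $I\to2/3$.

We now use two published facts. Finite volumes of the fibers of a globally subanalytic family are polynomials in globally subanalytic functions of the parameters and their logarithms [13]. In particular, finite parameter integrals of nonnegative semialgebraic functions are definable in $\mathbb R_{\mathrm{an},\exp}$. That structure is o-minimal, meaning that each definable subset of $\mathbb R$ is a finite union of points and intervals [14].

The first fact applies to $T$, $\ell$, $G$, and the integral defining $X$ with a free lower limit. Hence $\bar r$, $V_*$ and $X$ are definable. The set $\{I:X(I)=X_0\}$ contains no interval, by analyticity, so it is finite. This proves the claim.
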